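# Distribution-Free Fair Regression and Empirical Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based post-processing makes a regression function satisfy Demographic Parity in finite samples, on average over the data and for every data distribution. We determine what this guarantee costs. For every distribution and all sample sizes, the smallest squared risk of a procedure with the exact guarantee equals the expected value of the Wasserstein barycenter problem between the *empirical* laws of the regression function in the groups. The lower bound holds even for procedures designed with full knowledge of the distribution. A procedure that needs only the regression function and the group frequencies attains it everywhere. We then allow a violation of order $N^{-1/2-\epsilon}$ with $N$ observations. Again at a fixed distribution, we obtain lower bounds with sharp constants for the estimation error, the risk, and the violation conditional on the data. These bounds fail once a violation of order $\sqrt{\log N/N}$ is allowed. The plug-in estimator of Chzhen et al. pays six times the optimal price in the simplest example, and at least a multiple of $\sqrt N$ times the optimal price in another.

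## 1 Introduction

Demographic Parity asks that a prediction have the same law in all sensitive groups. When the distribution of the data is known, its cost in squared risk is the value of a Wasserstein barycenter problem [1, 2]. When the distribution is unknown, Chzhen, Denis, Hebiri, Oneto and Pontil [1] showed that fairness can still be guaranteed without any assumption. With $N$ unlabeled observations in groups of comparable sizes, their estimator has three properties.

- Its violation of parity, averaged over the data, is $O(1/N)$ for every distribution. It is zero for equal group sizes.
- Its violation conditional on the data is $O(N^{-1/2})$.
- Under density assumptions, it estimates the optimal fair predictor at rate $N^{-1/2}$, plus the error of the base estimator.

We ask how far risk, estimation error and conditional violation can be improved while the first guarantee is kept. Usually such a question has only a worst-case answer, since an estimator can be tuned to any single distribution. Here it has an answer at each distribution. A procedure that is fair for every population must be fair for the finite population formed by its own sample, so it must pay the barycenter cost of that sample.

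For example, take two equally frequent groups whose market salaries are uniform on $[0,1]$ and $[b,b+1]$. The optimal fair predictor has risk $b^2/4$. Suppose that a procedure looks at $n$ people from each group, the candidate included, and is exactly fair for every distribution. We show that its risk in this market is at least
$$\frac{b^2}{4}+\frac1{12(n+1)},$$
and that this value is attained. The second term is present even when $b=0$ and there is nothing to correct.

**Contributions and organization.** Section 2 gives the exact minimal risk at every distribution (Theorem 2.3). Section 3 describes the procedure that attains it. Section 4 evaluates the resulting price and extends the lower bound to approximately fair procedures, including that of [1] (Theorem 4.4). This gives the optimal constants in both $N^{-1/2}$ bounds of [1], and the exact tail condition for a root-$N$ sampling error. Section 5 compares the estimator of [1] with the optimum.

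**Related work.** Chzhen and Schreuder [3] made the guarantee of [1] exact for all group sizes, and left the optimality of their post-processing bounds open. The statistical lower bounds we know for fair regression [3, 4, 5], distribution-free fair classification [6] and counterfactual fairness [7] are minimax statements, valid at a worst-case distribution and up to constants. General losses are treated in [8]. The procedure of Section 3 is the transductive rule of Le Gouic, Loubes and Rigollet [2, Section 5], applied after swapping the candidate into the sample in the manner of full conformal prediction [11]. What is new is its optimality.

The exact lower bound uses completeness of order statistics [9], as in the Lehmann–Scheffé theory [10]. It is close in spirit to universality results for conformal prediction [11] and to Barber's lower bounds for distribution-free inference [12]. For approximate fairness we need a stable form of completeness. We obtain it by testing against linear combinations of likelihood ratios, an idea due to Barankin [13], with coefficients supplied by polynomial approximation. The trade-offs between bias and absolute deviation in [14] bound a maximum over two distributions, so they do not give bounds at a prescribed one. For empirical Wasserstein distances on the line we refer to [15].

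**Notation.** For a law $\mu$ on $\mathbb R$, we write $F_\mu$ for its CDF, $Q_\mu$ for its quantile function, and
$$J(\mu)=\int\sqrt{F_\mu(1-F_\mu)}\,dt=\int_0^1\sqrt{u(1-u)}\,dQ_\mu(u).$$
The Wasserstein distances are $\mathcal W_r(\mu,\nu)=\|Q_\mu-Q_\nu\|_{L^r(0,1)}$. A dot denotes a derivative, and $Ph=\int h\,dP$. The symbols $\mathbf E$ and $\mathbf P$ refer to all the randomness involved.

## 2 The problem

Let $(X,S,Y)\sim\mathbb P$ on $\mathbb R^d\times\{1,\dots,K\}\times\mathbb R$, with $K\ge2$ and $p_s=\mathbb P(S=s)>0$. Let $P_s$ be the law of $X$ given $S=s$. We assume that $f^*(X,S)=\mathbb E[Y|X,S]$ is square integrable, and we measure risk by
$$\mathcal R(g)=\mathbf E\,(f^*(X,S)-g(X,S))^2.$$
Let $\nu_s$ be the law of $f^*(\cdot,s)$ under $P_s$, with CDF $F_s$ and quantile function $Q_s$. Define
$$\mathrm{Bar}(\mu_1,\dots,\mu_K)=\min_\nu\sum_sp_s\mathcal W_2^2(\mu_s,\nu)=\sum_{s<s'}p_sp_{s'}\mathcal W_2^2(\mu_s,\mu_{s'}).\tag{1}$$
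The minimizer has quantile function $\sum_sp_sQ_{\mu_s}$, which gives the second equality. Put $V=\mathrm{Bar}(\nu_1,\dots,\nu_K)$, and let $\nu^*$ be the barycenter, with quantile function $Q^*=\sum_sp_sQ_s$ and CDF $F^*$. If the $\nu_s$ have no atoms, the optimal fair predictor is $g^*(x,s)=Q^*(F_s(f^*(x,s)))$. It has law $\nu^*$ in each group, and risk $V$ [1, 2, 3].

Fix sizes $\mathbf N=(N_s)_s$ with $N_s\ge1$, and let $N=\sum_sN_s$. The sample $\mathcal U$ consists of independent points $X_i^s\sim P_s$, $i\le N_s$. It is independent of the candidate $(X,S)$.

**Definition 2.1 (Procedure).** A *procedure of size* $\mathbf N$ is a measurable rule $\hat g(x,s)=\hat g(x,s;\mathcal U,\omega)$, with $\omega$ an independent random seed, that does not use $X_1^s$ when it predicts for group $s$.

Thus a procedure looks at $N_s$ members of each group $s$, the candidate included. This is only a counting convention. Any estimator built from $N_s$ points per group is a procedure of size $\mathbf N+\mathbf 1$.

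**Definition 2.2 (Distribution-free Demographic Parity).** A procedure is *$\eta$-fair* if, whatever the laws $(P'_s)_s$ from which the sample and the candidate are drawn,
$$\sup_t\big|\mathbf P(\hat g(X,S)\le t\mid S=s)-\mathbf P(\hat g(X,S)\le t\mid S=s')\big|\le\eta\quad\text{for all }s,s'.$$
It is *exactly fair* if $\eta=0$.

By [1, Proposition 4.1], the estimator of [1] is $\eta$-fair with $\eta=O(1/\min_sN_s)$. That bound holds conditionally on its base estimator and estimated frequencies, which we regard as part of the seed.

A procedure may be designed with full knowledge of $\mathbb P$. In particular, it gains nothing from labels on $\mathcal U$, since it can simulate them from the law of $Y$ given $(X,S)$.

**Theorem 2.3 (Characterization of the optimal distribution-free risk).** *Let $\hat\nu_s$ be the empirical law of $f^*(X_1^s,s),\dots,f^*(X^s_{N_s},s)$. For every $\mathbb P$ and every $\mathbf N$,*
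$$\min_{\hat g\text{ exactly fair, of size }\mathbf N}\mathcal R(\hat g)\;=\;\mathbf E\Big[\min_\nu\sum_sp_s\mathcal W_2^2(\hat\nu_s,\nu)\Big]\;=:\;V_{\mathbf N}.$$
*The minimum is attained by the procedure $\hat g_{f^*}$ of Eq. (2), which depends on $\mathbb P$ only through $f^*$ and $(p_s)_s$.*

If the candidate is not counted, the best risk with $N_s$ points per group therefore lies between $V_{\mathbf N+\mathbf 1}$ and $V_{\mathbf N}$.

The proof, in Appendix A, shows that parity on average for all laws forces parity conditionally on the unordered sample. It uses fairness only for laws $P'_s$ whose densities with respect to $P_s$ are uniformly close to one. The price is thus not caused by irregular distributions far from $\mathbb P$.

**The case of two groups of equal size.** Sort the scores of group $s$ as $z_{s,1}\le\dots\le z_{s,n}$. Then
$$V_{\mathbf N}=\frac{p_1p_2}{n}\sum_{i=1}^n\mathbf E(z_{1,i}-z_{2,i})^2.$$
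The optimal procedure pairs the candidate with the person of equal rank in the other group, and returns the weighted mean of their two scores. The variances of $n$ uniform order statistics average to $1/(6(n+1))$, which gives the formula in the introduction.

**Remark 2.4 (Vector outputs).** The lower bound also holds for outputs in $\mathbb R^k$, the setting being the same with fairness defined as equality of laws. Suppose that $f^*$ is already fair and its law has a bounded density. Every exactly fair procedure then has $\mathcal R(\hat g)\ge c\,(\min_sN_s)^{-2/k}$, with $c>0$ depending on $\mathbb P$. For $k\ge3$ this excludes the parametric rate, however smooth the density is.

## 3 General form of the optimal procedure

Let $f$ be any score, such as a base estimator of $f^*$.

> **Algorithm 1.** Prediction for a candidate $(x,s)$.
> 1. Replace $X_1^s$ by $x$. For each $s'$, let $\hat Q_{s'}$ be the empirical quantile function of the scores of group $s'$ in the modified sample.
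> 2. Let $r\in\{1,\dots,N_s\}$ be the rank of $f(x,s)$ in its group, with ties broken uniformly at random.
> 3. Draw $\xi$ uniformly on $(0,1)$, set $u=(r-\xi)/N_s$, and return $\sum_{s'}p_{s'}\hat Q_{s'}(u)$.

Since $\hat Q_s(u)=f(x,s)$, the output is
$$\hat g_f(x,s)=p_sf(x,s)+\sum_{s'\ne s}p_{s'}\hat Q_{s'}(u).\tag{2}$$
There are two main differences from [1]. The sample is not split, and the candidate's own score enters directly instead of being reconstructed from a rank. After one sort, a prediction takes $O(K+\log N)$ operations.

**Remark 3.1.** Theorem 2.3 uses only the square integrability of $f^*$. Hence, for any square integrable $f$, the procedure $\hat g_f$ is an exactly fair procedure closest to $f$ in $L^2$. Comparing it with $\hat g_{f^*}$ and using the triangle inequality gives $\mathcal R(\hat g_f)^{1/2}\le V_{\mathbf N}^{1/2}+2\|f-f^*\|_{L^2(\mathbb P)}$.

## 4 Statistical analysis

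We first give upper bounds for Algorithm 1 and compute the price $V_{\mathbf N}-V$. We then turn to lower bounds for approximately fair procedures. In asymptotic statements, $\mathbb P$ is fixed, $N\to\infty$, and $N_s/N\to\rho_s>0$.

**Guarantees for the optimal procedure.** For $s\ne s'$, the violation conditional on the data is
$$\mathrm{KS}_{s,s'}(\hat g)=\sup_t\big|\mathbf P(\hat g(X,S)\le t\mid S=s,\mathcal U)-\mathbf P(\hat g(X,S)\le t\mid S=s',\mathcal U)\big|.$$

**Proposition 4.1 (Fairness and estimation guarantees).** *For every $f$, the procedure $\hat g_f$ is exactly fair, and for every $\mathbb P$,*
$$\mathbf E\,\mathrm{KS}_{s,s'}(\hat g_f)\le\sum_{j\in\{s,s'\}}\Big(\sqrt{\frac{\pi}{2N_j}}+\frac2{N_j}\Big).$$
*If the $\nu_s$ have no atoms, then $\mathbf E|\hat g_{f^*}(X,S)-g^*(X,S)|\le J(\nu^*)\sqrt{2/\min_sN_s}$.*

**The size of the price.** Some statements use the density condition of [1].

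**Assumption 4.2.** Each $\nu_s$ is supported on an interval, on which it has a density bounded above and bounded away from zero.

**Proposition 4.3 (Price of the guarantee).** *For every $\mathbb P$,*
$$V_{\mathbf N}-V=\sum_{s<s'}p_sp_{s'}\iint\Big(\mathbf E|F_{\hat\nu_s}(x)-F_{\hat\nu_{s'}}(y)|-|F_s(x)-F_{s'}(y)|\Big)dx\,dy.\tag{3}$$
*If $K=2$, $\nu_1$ is supported in an interval of length $D$, and $Q_2$ is $L$-Lipschitz, then*
$$V_{\mathbf N}-V\le p_1p_2DL\,(N_1^{-1}+N_2^{-1}).\tag{4}$$
*Under Assumption 4.2, $N(V_{\mathbf N}-V)$ converges to*
$$\gamma:=\sum_{s<s'}p_sp_{s'}\Big(\frac1{\rho_s}+\frac1{\rho_{s'}}\Big)\int_0^1u(1-u)\,\dot Q_s(u)\dot Q_{s'}(u)\,du.$$

**Lower bounds under approximate fairness.** Let $\zeta_1,\dots,\zeta_K$ be independent standard Gaussians, and put
$$\kappa=\mathbf E\min_{a\in\mathbb R}\sum_sp_s\big|\rho_s^{-1/2}\zeta_s-a\big|>0.$$

**Theorem 4.4 (Sharp lower bounds at each distribution).** *Suppose that the $\nu_s$ have no atoms. Let $\hat g=\hat g_N$ be $\eta_N$-fair procedures of size $\mathbf N$, where $\eta_N=O(N^{-1/2-\epsilon})$ for some $\epsilon>0$.*

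*(a) Whether or not $J(\nu^*)$ is finite,*
$$\liminf\sqrt N\;\mathbf E|\hat g(X,S)-g^*(X,S)|\ge\kappa\,J(\nu^*).$$

*(b) Under Assumption 4.2, there is a constant $C_{\mathbb P}$, equal to zero if $f^*$ is fair, such that*
$$\liminf N\big(\mathcal R(\hat g)-V+C_{\mathbb P}\,\eta_N\big)\ge\gamma.$$

*(c) Under Assumption 4.2, if $\mathbf E|\hat g(X,S)-g^*(X,S)|=O(N^{-\epsilon})$, then for $s\neq s'$,*
$$\liminf\sqrt N\;\mathbf E\,\mathrm{KS}_{s,s'}(\hat g)\ge(\log2)\sqrt{\frac\pi2\Big(\frac1{\rho_s}+\frac1{\rho_{s'}}\Big)}.$$

*Each constant is attained by exactly fair procedures: those in (b) and (c) by $\hat g_{f^*}$, and that in (a) by a variant tuned to $\mathbb P$.*

The term $C_{\mathbb P}\eta_N$ is needed in (b). Returning $f^*$ with probability $\eta$, and $\hat g_{f^*}$ otherwise, is $\eta$-fair and has risk $(1-\eta)V_{\mathbf N}$. Some accuracy condition is needed in (c), since a constant prediction has no violation.

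Together, (a) and Proposition 4.1 show that a root-$N$ sampling error is possible if and only if $J(\nu^*)<\infty$. This condition follows from $2+\epsilon$ moments but not from finite variance. It was suggested in [1] that $2+\epsilon$ moments could replace the lower bound on the density. Our result identifies the exact condition for the sampling error, with $f^*$ known. It makes no claim about the term due to the base estimator.

The exponent $1/2$ in the condition on $\eta_N$ cannot be lowered.

**Proposition 4.5 (Threshold for the allowed violation).** *If the $\nu_s$ have no atoms, there are $O(\sqrt{\log N/N})$-fair procedures that satisfy, at $\mathbb P$,*
$$\mathbf E|\hat g(X,S)-g^*(X,S)|=O(N^{-2}),\qquad\mathcal R(\hat g)-V=O(N^{-2}),\qquad\mathrm{KS}_{s,s'}(\hat g)=0.$$

## 5 Comparison with the plug-in estimator

Let $K=2$, $p_1=p_2=1/2$ and $N_1=N_2=2m$, so that $N=4m$. Let $\tilde g$ be the estimator of [1], given the true $f^*$ and frequencies. We omit its jitter, as the scores below have no ties. It counts the number $k$ of scores below the candidate's in one half of the candidate's group. It then averages, over the two groups, the $\max(k,1)$-th smallest score of the other half. It is exactly fair here. Its excess risk $\mathcal R-V$ compares with the optimum as follows.

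| $\nu_1$ | $\nu_2$ | Plug-in $\tilde g$ | Optimum $\hat g_{f^*}$ |
|---|---|---|---|
| uniform on $[0,1]$ | uniform on $[b,b+1]$ | $(1+o(1))/N$ | $1/(6N+12)$ |
| uniform on $[0,1]\cup[2,3]$ | uniform on $[0,1]$ | at least $c/\sqrt N$ | at most $3/N$ |

The last column follows from Section 2 and Eq. (4). For the plug-in column, let $U=F_S(f^*(X,S))$. The law of $(U,\tilde g)$ is the same in both groups, so
$$\mathcal R(\tilde g)-V=\mathbf E(Q^*(U)-\tilde g)^2.$$
The count $k$ is uniform on $\{0,\dots,m\}$. Given $k$, the variable $U$ is independent of $\tilde g$ and is distributed as the $(k+1)$-th of $m+1$ uniform order statistics.

In the first row, the conditional variances of $Q^*(U)$ and $\tilde g$ average to $1/(6(m+2))$ and $(1+o(1))/(12m)$. Their conditional means differ by $O(1/m)$. The total is $(1+o(1))/(4m)$.

In the second row, $Q^*$ jumps by $1/2$ at $u=1/2$. Hence $\mathrm{Var}(Q^*(U)\mid k)\ge\beta_k(1-\beta_k)/4$, where
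$$\beta_k=\mathbf P(U<1/2\mid k)=\mathbf P(\mathrm{Bin}(m+1,1/2)>k).$$
For large $m$ and $|k-m/2|\le\sqrt m$, the number $\beta_k$ is bounded away from $0$ and $1$. These values of $k$ have probability of order $m^{-1/2}$, which gives the bound.

## 6 Conclusion and perspectives

The barycenter characterization of fair regression has an exact finite-sample form: requiring fairness for every distribution replaces the group laws by their empirical versions. Given the regression function and the group frequencies, one procedure minimizes the risk at all distributions at once. Under the density assumption it also has, to first order, the smallest conditional violation among accurate procedures. We have not determined the optimal trade-off when the allowed violation is $N^{-1/2+o(1)}$. Nor have we determined the exact risk when $f^*$ must be learned from the same sample, although our lower bounds apply to that case.

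## References

[1] E. Chzhen, C. Denis, M. Hebiri, L. Oneto, M. Pontil. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020. arXiv:2006.07286.

[2] T. Le Gouic, J.-M. Loubes, P. Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720.

[3] E. Chzhen, N. Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. *Ann. Statist.*, 2022.

[4] K. Fukuchi, J. Sakuma. Demographic parity constrained minimax optimal regression under linear model. *NeurIPS*, 2023.

[5] K. Fukuchi. Meta optimality for demographic parity constrained regression via post-processing. arXiv:2506.13947.

[6] X. Hou, L. Zhang. Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477.

[7] M. Generali Lince, S. Gaucher, J.-J. Vie, P. Loiseau. Counterfactually fair regression via optimal transport. arXiv:2605.28251.

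[8] Y. Feng, W. Wang, R. K. W. Wong, X. Zhang. Fair regression under demographic parity: a unified framework. arXiv:2601.10623.

[9] P. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.

[10] E. Lehmann, H. Scheffé. Completeness, similar regions, and unbiased estimation I. *Sankhyā*, 1950.

[11] V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[12] R. F. Barber. Is distribution-free inference possible for binary regression? *Electron. J. Statist.*, 2020.

[13] E. Barankin. Locally best unbiased estimates. *Ann. Math. Statist.*, 1949.

[14] A. Derumigny, J. Schmidt-Hieber. Lower bounds for the trade-off between bias and mean absolute deviation. arXiv:2303.11706.

[15] S. Bobkov, M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.*, 2019.

[16] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

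[17] G. Shorack, J. Wellner. *Empirical Processes with Applications to Statistics*. Wiley, 1986.

[18] A. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

# Appendix

Appendix A treats exact fairness, Appendix B the upper bounds and the price, and Appendix C approximate fairness.

## A Characterization of the optimal risk

We begin by symmetrizing an arbitrary procedure. Let $\tau=(\tau_s)_s$ be independent uniform permutations of the indices in each group, independent of $(\mathcal U,\omega)$. Let $\mathcal U^\tau$ be the permuted sample, and set
$$X^s=X^s_{\tau_s(1)},\qquad A_s=\hat g(X^s,s;\mathcal U^\tau,\omega).$$
Let $\mu_s$ be the law of $A_s$ given $\mathcal U$, and let $a_s(t)$ be its CDF. The following facts hold under any laws $(P_s')_s$.

- **(S1)** The pair $(X^s,A_s)$ has the law of $(X,\hat g(X,S))$ given $S=s$. Indeed, $\mathcal U^\tau$ has the law of $\mathcal U$, and its first point in group $s$ serves only as the candidate.
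- **(S2)** Given $\mathcal U$, the point $X^s$ is a uniform draw from the sample of group $s$.
- **(S3)** The function $\mathcal U\mapsto a_s(t)$ does not depend on $(P'_s)_s$, and is invariant under permutations within groups.

The next lemma is classical [9]. We prove the local version that we use.

**Lemma A.1 (Completeness).** *Let $T(\mathcal U)$ be bounded and invariant under permutations within groups, and let $\delta>0$. Suppose that $T$ has mean zero under all $(P'_s)_s$ with $|dP'_s/dP_s-1|\le\delta$. Then $T=0$ almost surely under $(P_s)_s$.*

*Proof.* For bounded functions $w=(w_s)_s$, let $\Lambda(w)=\mathbf E[T\prod_{s,i}w_s(X_i^s)]$. If all $w_s$ are uniformly close to $1$, normalizing them to densities shows that $\Lambda(w)=0$. For general $w$, the polynomial $c\mapsto\Lambda(1+c(w-1))$ vanishes near $0$, so $\Lambda(w)=0$.

Now take $w_s=\sum_{i\le N_s}c_{s,i}\mathbf 1_{B_{s,i}}$ for measurable sets $B_{s,i}$. By symmetry, the coefficient of $\prod_{s,i}c_{s,i}$ in $\Lambda(w)$ is
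$$\Big(\prod_sN_s!\Big)\,\mathbf E\Big[T\prod_{s,i}\mathbf 1_{B_{s,i}}(X_i^s)\Big].$$
Thus $T$ integrates to zero on every measurable rectangle. ∎

*Proof of Theorem 2.3.* **Lower bound.** Let $\hat g$ be exactly fair. By (S1), $a_s(t)-a_{s'}(t)$ has mean zero under all laws. By (S3) and Lemma A.1, it vanishes almost surely. Applying this to all rational $t$ shows that, almost surely, all the $\mu_s$ equal one law $\mu$.

By (S2), conditionally on $\mathcal U$, the pair $(f^*(X^s,s),A_s)$ is a coupling of $\hat\nu_s$ and $\mu$. Therefore
$$\mathcal R(\hat g)=\sum_sp_s\mathbf E(f^*(X^s,s)-A_s)^2\ge\mathbf E\sum_sp_s\mathcal W_2^2(\hat\nu_s,\mu)\ge V_{\mathbf N}.$$

**Attainment.** Run Algorithm 1 with any score $f$, under any laws. Given $S=s$, the modified sample has the law of $\mathcal U$. By exchangeability, the rank $r$ is uniform and independent of $(\hat Q_{s'})_{s'}$. So $u$ is uniform on $(0,1)$ and independent of these functions.

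The joint law of $(u,(\hat Q_{s'})_{s'})$ therefore does not depend on $s$, and $\hat g_f$ is exactly fair. For $f=f^*$, the candidate's score is $\hat Q_s(u)$, and hence
$$\mathcal R(\hat g_{f^*})=\mathbf E\sum_sp_s\int_0^1\Big(\hat Q_s-\sum_{s'}p_{s'}\hat Q_{s'}\Big)^2du=V_{\mathbf N}.\qquad∎$$

*Proof of Remark 2.4.* In the lower bound, replace half-lines by orthants with rational corners, and define $\mathcal W_2$ through couplings. Let $s$ be the smallest group and let $s'\ne s$. The triangle inequality gives
$$\mathcal R(\hat g)\ge\tfrac12\min(p_s,p_{s'})\,\mathbf E\,\mathcal W_2^2(\hat\nu_s,\hat\nu_{s'}).$$
Since the density is bounded, a given score of group $s'$ lies within distance $r$ of some score of group $s$ with probability at most $CN_sr^k$. Choosing $r=(2CN_s)^{-1/k}$ gives $\mathbf E\,\mathcal W_2^2(\hat\nu_s,\hat\nu_{s'})\ge r^2/2$. ∎

## B Proofs of Propositions 4.1 and 4.3

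We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [16]. The empirical CDF $\hat F$ of $n$ independent draws from $F$ satisfies $\mathbf P(\|\hat F-F\|_\infty>r)\le2e^{-2nr^2}$. In particular, $\mathbf E\|\hat F-F\|_\infty\le\sqrt{\pi/(2n)}$.

*Proof of Proposition 4.1.* Exact fairness was proved in Appendix A.

**Conditional violation.** To each score $z$, whose group has score CDF $F$, attach a variable drawn uniformly from $[F(z-),F(z)]$. This gives independent uniform variables $U_i^s$ for the sample and $U$ for the candidate. Ranking by them amounts to ranking by score with random tie-breaking. By Jensen's inequality, conditioning on the $U_i^s$ as well as on $\mathcal U$ can only increase the expected violation, so we do this.

Let $\Phi_s$ be the empirical CDF of $(U_i^s)_{i\le N_s}$, and let $\Gamma_s(v)=\mathrm{Leb}\{y\in(0,1):\Phi_s(y)\le v\}$. Let $H$ be the $p$-weighted mean of the empirical quantile functions of the *unmodified* sample. Extend it by $-\infty$ on $(-\infty,0]$ and by $+\infty$ on $(1,\infty)$. The corresponding CDF $\bar F$ satisfies $H(v)\le t\iff v\le\bar F(t)$.

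In Algorithm 1 we have $|u-\Phi_s(U)|\le1/N_s$. Replacing one point changes the empirical CDF of group $s$ by at most $1/N_s$. Hence
$$H(\Phi_s(U)-2/N_s)\le\hat g_f(X,s)\le H(\Phi_s(U)+2/N_s).$$
The conditional probability of $\{\hat g_f\le t\}$ in group $s$ therefore lies in
$$\big[\Gamma_s(\bar F(t)-2/N_s),\ \Gamma_s(\bar F(t)+2/N_s)\big].\tag{5}$$
In particular, it is within $\|\Phi_s-\mathrm{id}\|_\infty+2/N_s$ of $\bar F(t)$, where the norm is taken on $[0,1]$. Since $\bar F$ does not depend on $s$, DKW gives the first bound.

**Estimation error.** Let $f=f^*$ and $S=s$. Let $\tilde\Gamma$ be the empirical quantile function of the uniform variables of group $s$ in the modified sample. Then $U=\tilde\Gamma(u)$, and $u$ is independent of $\tilde\Gamma$ and of the other groups. By Eq. (2),
$$\hat g_{f^*}-g^*=\sum_{s'\ne s}p_{s'}\big(\hat Q_{s'}(u)-Q_{s'}(\tilde\Gamma(u))\big).$$
The functions $\hat Q_{s'}$ and $Q_{s'}\circ\tilde\Gamma$ are the empirical quantile functions of two independent samples from $\nu_{s'}$, of sizes $N_{s'}$ and $N_s$. Their $L^1$ distance equals the $L^1$ distance between the two empirical CDFs. By Cauchy–Schwarz, its mean is at most $J(\nu_{s'})(N_s^{-1}+N_{s'}^{-1})^{1/2}$. We conclude with $\sum_{s'}p_{s'}J(\nu_{s'})=J(\nu^*)$. ∎

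*Proof of Proposition 4.3.* For square integrable laws $\mu,\mu'$, Hoeffding's covariance identity reads
$$\int_0^1Q_\mu Q_{\mu'}=\int_0^1Q_\mu\int_0^1Q_{\mu'}+\iint\Big(\min\{F_\mu(x),F_{\mu'}(y)\}-F_\mu(x)F_{\mu'}(y)\Big)dx\,dy.$$
Apply it to $(\hat\nu_s,\hat\nu_{s'})$ and to $(\nu_s,\nu_{s'})$, and expand $\mathcal W_2^2$. The empirical second moments are unbiased. By independence, so are the product of the means and the product of the CDFs. Only the minimum contributes to the difference. Using $2\min(a,b)=a+b-|a-b|$ and Eq. (1), we obtain Eq. (3).

Fix $s<s'$, put $h=N_s^{-1}+N_{s'}^{-1}$, and define, with independent binomials,
$$k(u,v)=\mathbf E\Big|\frac{\mathrm{Bin}(N_s,u)}{N_s}-\frac{\mathrm{Bin}(N_{s'},v)}{N_{s'}}\Big|-|u-v|.$$
This function vanishes on the boundary of the unit square. The double integral in Eq. (3) is therefore $\iint_{(0,1)^2}k\,dQ_s\,dQ_{s'}$.

For centered $W$ and $a\ge0$, we have $\mathbf E|W-a|-a=2\mathbf E(W-a)_+$. Hoeffding's inequality then gives
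$$0\le k(u,v)\le2\int_{|u-v|}^\infty e^{-2r^2/h}\,dr.\tag{6}$$
It follows that $\int k(u,v)\,dv\le h$, which proves Eq. (4).

Under Assumption 4.2 the $Q_s$ are Lipschitz. Extend $k$ and the $\dot Q_s$ by zero. Then $N$ times the double integral equals
$$\iint\sqrt N\,k\big(u,u+w/\sqrt N\big)\,\dot Q_s(u)\,\dot Q_{s'}\big(u+w/\sqrt N\big)\,dw\,du.$$
By the central limit theorem and uniform integrability, the first factor tends to $2\mathbf E(\sigma_u\zeta_1-|w|)_+$, where $\sigma_u^2=u(1-u)(\rho_s^{-1}+\rho_{s'}^{-1})$. This limit has integral $\sigma_u^2$ in $w$. Eq. (6) provides an integrable dominating function, and translations are continuous in $L^1$. So the expression tends to $\int_0^1\sigma_u^2\dot Q_s\dot Q_{s'}\,du$. ∎

## C Proofs of Theorem 4.4 and Proposition 4.5

We need one result from approximation theory.

**Theorem C.1 (Jackson; see [18]).** *Let $\phi$ be Lipschitz on a cube in Euclidean space. For each $k\ge1$, some polynomial of degree at most $k$ in each variable is uniformly within $C\,\mathrm{Lip}(\phi)/k$ of $\phi$. The constant $C$ depends only on the cube.*

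Fix finitely many functions $h_{s,j}:\mathbb R^d\to[0,1]$, and let $Z$ be the vector with coordinates
$$Z_{s,j}=\sqrt N\Big(\frac1{N_s}\sum_ih_{s,j}(X_i^s)-P_sh_{s,j}\Big).$$
By Jensen's inequality and Hoeffding's lemma,
$$1\le\mathbf Ee^{\langle\lambda,Z\rangle}\le e^{C|\lambda|_\infty^2}.\tag{7}$$
Let $\mathbf E^\lambda$ denote expectation when the law of $\mathcal U$ is reweighted by $e^{\langle\lambda,Z\rangle}/\mathbf Ee^{\langle\lambda,Z\rangle}$. The points then remain independent, and those of group $s$ have law
$$P_s^\lambda\propto\exp\Big(\frac{\sqrt N}{N_s}\sum_j\lambda_{s,j}h_{s,j}\Big)P_s.$$
So Definition 2.2 applies under $\mathbf E^\lambda$. The following lemma replaces Lemma A.1. It also holds along subsequences.

**Lemma C.2 (Stable completeness).** *Let $T_N(\mathcal U)$ satisfy $|T_N|\le C\sqrt N$ and $\mathbf E|T_N|\le C$. Suppose that, for some $\epsilon>0$ and every fixed $M$,*
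$$\sup_{|\lambda|_\infty\le M}|\mathbf E^\lambda T_N|=O(N^{-\epsilon}).$$
*Then $\mathbf E[\psi(Z)T_N]\to0$ for every bounded Lipschitz function $\psi$.*

*Proof.* By Eq. (7), we can choose $L$ equal to a constant times $\sqrt{\log N}$ so that $\mathbf P(|Z|_\infty>L)=O(N^{-4})$. Fix $M\ge1$ and put $k=\lfloor ML\rfloor$. The constants $C$ below depend on neither $M$ nor $N$.

Consider $y\mapsto\psi(L\log y)$, with the logarithm taken coordinatewise. It is $CL$-Lipschitz on the cube with sides $[1/e,e]$. Theorem C.1 approximates it within $C/M$ by a polynomial $\sum_\alpha c_\alpha y^\alpha$ of degree at most $k$ in each variable.

This polynomial is bounded by $C$ on the cube, so its coefficients in the tensor Chebyshev basis of the cube are bounded by $C$. By the three-term recurrence, the monomial coefficients of each basis element have absolute sum at most $e^{Ck}$. Therefore
$$\sum_\alpha|c_\alpha|\le e^{CML}=N^{o(1)}.$$
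The function $\Psi(z)=\sum_\alpha c_\alpha e^{\langle\alpha/L,z\rangle}$ is within $C/M$ of $\psi$ on $\{|z|_\infty\le L\}$, and its exponents satisfy $|\alpha/L|_\infty\le M$. By Eq. (7) and the hypothesis,
$$|\mathbf E[\Psi(Z)T_N]|\le N^{-\epsilon+o(1)},\qquad\mathbf E\Psi(Z)^2\le N^{o(1)}.$$
Split according to whether $|Z|_\infty\le L$, and use Cauchy–Schwarz on the complement. This gives
$$|\mathbf E[(\psi-\Psi)(Z)T_N]|\le\frac CM\,\mathbf E|T_N|+N^{1/2+o(1)}\,\mathbf P(|Z|_\infty>L)^{1/2}\le\frac CM+o(1).$$
Let $N\to\infty$, and then $M\to\infty$. ∎

For parts (a) and (b) we work at one threshold $t$. Put $\theta=F^*(t)$ and take one function per group, $h_s=\mathbf 1\{g^*(\cdot,s)\le t\}$. Then $Z$ converges in law to a vector $G$ with independent coordinates $G_s\sim\mathcal N(0,\theta(1-\theta)/\rho_s)$. With the notation of Appendix A, define
$$d_s=d_s(t)=\mathbf 1\{A_s\le t\}-\mathbf 1\{g^*(X^s,s)\le t\}.$$

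**Lemma C.3.** *In the setting of Theorem 4.4, suppose that $\sqrt N\,\mathbf E|d_s|$ is bounded for all $s$ along a subsequence. Let $\psi:\mathbb R^K\to\mathbb R^K$ be bounded and Lipschitz, with $\sum_sp_s\psi_s=0$. Along that subsequence,*
$$\sqrt N\sum_sp_s\mathbf E[\psi_s(Z)d_s]\to-\sum_sp_s\mathbf E[\psi_s(G)G_s].$$

*Proof.* Let $T_s=\sqrt N(a_s(t)-a_1(t))$. By (S2),
$$\sqrt N\,\mathbf E[d_s\mid\mathcal U]=T_s-Z_s+\sqrt N(a_1(t)-\theta).\tag{8}$$
Subtracting the case $s=1$ shows that $\mathbf E|T_s|$ is bounded. By (S1) and $\eta_N$-fairness, $|\mathbf E^\lambda T_s|\le\sqrt N\eta_N=O(N^{-\epsilon})$. Lemma C.2 gives $\mathbf E[\psi_s(Z)T_s]\to0$.

Multiply Eq. (8) by $p_s\psi_s(Z)$, sum over $s$, and take expectations. The last term cancels, and $\mathbf E[\psi_s(Z)Z_s]\to\mathbf E[\psi_s(G)G_s]$ by uniform integrability. ∎

*Proof of Theorem 4.4.*

**Proof of (a).** By (S1),
$$\mathbf E|\hat g(X,S)-g^*(X,S)|=\int\sum_sp_s\mathbf E|d_s(t)|\,dt.$$
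By Fatou's lemma, it suffices to show for each $t$ that
$$\liminf\sqrt N\sum_sp_s\mathbf E|d_s|\ge\kappa\sqrt{\theta(1-\theta)}.$$
Pass to a subsequence attaining this lower limit, which we may assume finite.

Let $\langle y,z\rangle_p=\sum_sp_sy_sz_s$ and $\mathcal C=\{y:|y|_\infty\le1,\ \sum_sp_sy_s=0\}$. By linear programming duality,
$$\max_{y\in\mathcal C}\langle y,z\rangle_p=\min_a\sum_sp_s|z_s-a|.$$
For $\delta>0$, let $\psi(z)$ be the projection of $z/\delta$ on $\mathcal C$ for this inner product. It is bounded and Lipschitz. It maximizes $\langle y,z\rangle_p-\frac\delta2\langle y,y\rangle_p$ over $\mathcal C$, so $\langle\psi(z),z\rangle_p$ is within $\delta/2$ of the maximum above. Since $|d_s|\ge-\psi_s(Z)d_s$, Lemma C.3 gives
$$\lim\sqrt N\sum_sp_s\mathbf E|d_s|\ge\mathbf E\langle\psi(G),G\rangle_p\ge\kappa\sqrt{\theta(1-\theta)}-\delta/2.$$
Let $\delta\to0$.

**Proof of (b).** Let $I$ be the smallest closed interval containing the supports of the $\nu_s$. Clipping $\hat g$ to $I$ preserves $\eta_N$-fairness and does not increase the risk, so we assume that $\hat g\in I$. We use the identity
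$$(z-a)^2-(z-g)^2=2\int(z-t)\big(\mathbf 1\{a\le t\}-\mathbf 1\{g\le t\}\big)dt.$$
Extend $Q_s$ continuously to $[0,1]$. For $t\in I$, put $y_s=Q_s(\theta)$ and $W_s=f^*(X^s,s)-y_s$. Then
$$\mathcal R(\hat g)-V=2\int_I\big(e_N(t)+r_N(t)\big)dt,$$
where
$$e_N=\sum_sp_s\mathbf E[W_sd_s],\qquad r_N=\sum_sp_s(y_s-t)\,\mathbf Ed_s.$$

The numbers $\mathbf Ed_s$ differ from each other by at most $\eta_N$. Hence $r_N\ge(Q^*(\theta)-t)\mathbf Ed_1-|I|\eta_N$. The product vanishes on the support of $\nu^*$, and off the support its two factors have the same sign. Thus $r_N\ge-|I|\eta_N$. If $f^*$ is fair, then $y_s=t$ on $I$ and $r_N=0$. Taking $C_{\mathbb P}=2|I|^2$ in general and $C_{\mathbb P}=0$ in the fair case, we obtain
$$\mathcal R(\hat g)-V+C_{\mathbb P}\eta_N\ge2\int_Ie_N(t)\,dt.\tag{9}$$

Almost surely, $g^*(X^s,s)\le t$ if and only if $W_s\le0$. So $d_s\in\{0,1\}$ when $W_s>0$, and $d_s\in\{-1,0\}$ otherwise. In particular, $W_sd_s\ge0$ and $e_N\ge0$.

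Fix $t$ with $0<\theta<1$ such that each $F_s$ is differentiable at $y_s$, with derivative $q_s=1/\dot Q_s(\theta)$. The quantile functions are bi-Lipschitz, so almost every $t$ in the support of $\nu^*$ qualifies. Pass to a subsequence attaining $\liminf Ne_N(t)$, which we may assume finite. Then
$$\mathbf E|d_s|\le\mathbf P(|W_s|\le N^{-1/2})+\sqrt N\,\mathbf E[W_sd_s]=O(N^{-1/2}),$$
so Lemma C.3 applies. Take $\psi$ as in that lemma. The possible values of $d_s$ give, for every real $b$,
$$W_sd_s\ge b\,d_s-\chi(W_s,b),\qquad\chi(w,b)=|b-w|\,\mathbf 1\{w\text{ lies between }0\text{ and }b\}.\tag{10}$$
We use this with $b=\psi_s(Z)/\sqrt N$.

Let $Z'$ be $Z$ with the summand of $X^s$ deleted, and let $b'=\psi_s(Z')/\sqrt N$. Then $Z'$ is independent of $W_s$, and $|b-b'|=O(1/N)$. The function $\chi$ is $1$-Lipschitz in its second argument, and both $\chi(W_s,b)$ and $\chi(W_s,b')$ vanish unless $|W_s|\le C/\sqrt N$. Replacing $b$ by $b'$ therefore changes $\mathbf E\chi$ by $O(N^{-3/2})$. Moreover, uniformly in $Z'$,
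$$N\,\mathbf E[\chi(W_s,b')\mid Z']=N\int_0^{b'}\big(F_s(y_s+v)-F_s(y_s)\big)dv=\tfrac12q_s\psi_s(Z')^2+o(1).$$
Eq. (10) and Lemma C.3 now yield
$$\liminf Ne_N(t)\ge\sum_sp_s\,\mathbf E\Big[-\psi_s(G)G_s-\tfrac12q_s\psi_s(G)^2\Big].$$

Put $v_s=p_s\dot Q_s(\theta)$, so that $\sum_sv_s=\dot Q^*(\theta)$. Let $\bar z$ be the $v$-weighted mean of the coordinates of $z$. The choice $\psi_s(z)=(\bar z-z_s)/q_s$ satisfies $\sum_sp_s\psi_s=0$. Multiply it by compactly supported Lipschitz cutoffs increasing to $1$, and use dominated convergence. This gives
$$\liminf Ne_N(t)\ge\frac12\,\mathbf E\sum_sv_s(G_s-\bar G)^2=\frac{\theta(1-\theta)}{2\dot Q^*(\theta)}\sum_{s<s'}v_sv_{s'}\Big(\frac1{\rho_s}+\frac1{\rho_{s'}}\Big).$$
Apply Fatou's lemma in Eq. (9) and substitute $t=Q^*(\theta)$. The result is $\gamma$.

**Proof of (c).** Pass to a subsequence attaining the lower limit, which we may assume finite. Fix thresholds $t_1,\dots,t_\ell$, and define $Z$ using $h_{i,j}=\mathbf 1\{g^*(\cdot,i)\le t_j\}$ for each group $i$. Put
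$$\varphi_{i,j}(x)=\mathbf P(\hat g(x,i)\le t_j\mid\mathcal U),\qquad\Delta_j=P_s\varphi_{s,j}-P_{s'}\varphi_{s',j},$$
$$T_j=\sqrt N\Delta_j+Z_{s,j}-Z_{s',j}.$$
Since $|\Delta_j|\le\mathrm{KS}_{s,s'}(\hat g)$, the means $\mathbf E|T_j|$ are bounded. Also $|T_j|\le C\sqrt N$.

We check the remaining hypothesis of Lemma C.2. We have $\mathbf E^\lambda Z_{i,j}=\sqrt N(P_i^\lambda-P_i)h_{i,j}$. Fairness under the laws $P_i^\lambda$ gives $|\mathbf E^\lambda[P_s^\lambda\varphi_{s,j}-P_{s'}^\lambda\varphi_{s',j}]|\le\eta_N$. Therefore
$$|\mathbf E^\lambda T_j|\le\sqrt N\eta_N+\sqrt N\sum_{i\in\{s,s'\}}\mathbf E^\lambda\big|(P_i^\lambda-P_i)(h_{i,j}-\varphi_{i,j})\big|.$$
For $|\lambda|_\infty\le M$, we have $|dP_i^\lambda/dP_i-1|\le C_M/\sqrt N$. By Cauchy–Schwarz and Eq. (7), the contribution of group $i$ is at most
$$C_M\big(\mathbf E\,P_i|h_{i,j}-\varphi_{i,j}|\big)^{1/2}.$$
The expectation here is the probability, in group $i$, that $\hat g$ and $g^*$ fall on different sides of $t_j$. It is at most
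$$\nu^*\big([t_j-N^{-\epsilon/2},t_j+N^{-\epsilon/2}]\big)+N^{\epsilon/2}\,\mathbf E\big[|\hat g-g^*|\mid S=i\big]=O(N^{-\epsilon/2}),$$
because $\nu^*$ has a bounded density. So Lemma C.2 applies to $T_j$, with exponent $\epsilon/4$.

Let $\psi(z)$ be the Euclidean projection of $\big((z_{s',j}-z_{s,j})/\delta\big)_j$ on the unit $\ell^1$ ball. As in (a),
$$\sqrt N\,\mathrm{KS}_{s,s'}(\hat g)\ge\sqrt N\sum_j\psi_j(Z)\Delta_j\ge\sum_j\psi_j(Z)T_j+\max_j|Z_{s,j}-Z_{s',j}|-\frac\delta2.$$
Take expectations, let $N\to\infty$, and then let $\delta\to0$. The lower limit is at least
$$(\rho_s^{-1}+\rho_{s'}^{-1})^{1/2}\;\mathbf E\max_j|\mathbb B(F^*(t_j))|,$$
where $\mathbb B$ is a Brownian bridge. Since $F^*$ is continuous, refining the thresholds makes the expectation tend to $\mathbf E\|\mathbb B\|_\infty=\sqrt{\pi/2}\,\log2$, the mean of Kolmogorov's distribution.

**Attainment.** For (b), this is Proposition 4.3.

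For (c), use Eq. (5). The independent uniform quantile processes $\sqrt{N_s}(\Gamma_s-\mathrm{id})$ converge to Brownian bridges, and the largest uniform spacing has mean $O(\log N/N)$ [17]. Shifting the argument of $\Gamma_s$ by $2/N_s$ changes its value by at most three spacings. Hence
$$\sqrt N\,\mathbf E\,\mathrm{KS}_{s,s'}(\hat g_{f^*})\le\sqrt N\,\mathbf E\|\Gamma_s-\Gamma_{s'}\|_\infty+o(1).$$
DKW gives uniform integrability, so the right side tends to $(\rho_s^{-1}+\rho_{s'}^{-1})^{1/2}\,\mathbf E\|\mathbb B\|_\infty$. The accuracy hypothesis of (c) holds by Proposition 4.1.

For (a), we may assume that $J(\nu^*)<\infty$. Run Algorithm 1 with score $g^*$, but return the lowest $p$-weighted median of the numbers $\hat Q_{s'}(u)$. This procedure is exactly fair by the argument of Appendix A, and its error is
$$\mathbf E\int_0^1\min_a\sum_sp_s|\hat Q_s(u)-a|\,du.$$
Let $\hat F_s$ be the CDF corresponding to $\hat Q_s$. The lowest weighted median of the $\hat F_s(t)$ is the CDF of some law $\nu$. Bound the minimum above by its value at $a=Q_\nu(u)$, and rewrite each $\mathcal W_1$ distance with CDFs. The error is then at most
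$$\int\mathbf E\min_a\sum_sp_s|\hat F_s(t)-a|\,dt.$$
After multiplication by $\sqrt N$, the integrand tends to $\kappa\sqrt{F^*(1-F^*)}$ and is bounded by $C\sqrt{F^*(1-F^*)}$. Dominated convergence gives the limit $\kappa J(\nu^*)$. ∎

*Proof of Proposition 4.5.* Let $n_0=\min_sN_s-1$ and $r=\sqrt{\log N/n_0}$. Let $E$ be the event that, for every $s$, the empirical CDF of $(g^*(X_i^s,s))_{i\ge2}$ is uniformly within $r$ of $F^*$. The procedure returns $g^*(x,s)$ on $E$, and $0$ otherwise.

Under arbitrary laws $(P_s')_s$, let $F_s'$ be the CDF of $g^*(\cdot,s)$. The violation in Definition 2.2 is the probability of $E$ times $\|F_s'-F_{s'}'\|_\infty$. If every $F_s'$ is within $2r$ of $F^*$, this is at most $4r$. Otherwise DKW bounds the probability of $E$ by $2/N^2$. The procedure is therefore $O(\sqrt{\log N/N})$-fair.

Under $\mathbb P$, both $g^*$ and the constant $0$ satisfy Demographic Parity, so the conditional violation is zero. The event $E$ is independent of the candidate and fails with probability at most $2K/N^2$, which gives the other two bounds. ∎
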